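\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\res}{\mathcal{R}}
\newcommand{\sr}{\operatorname{sr}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Randomized Regression for Similarity Learning:\\ A Corrected Guarantee and Its Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider bilinear regression compressed on both sides by Gaussian matrices. The main theorem of Qian, Baytas, Jin, Jain and Zhu (2015) bounds the resulting error by the spectral norm of the residual, using a number of projections that does not depend on the number of examples. As stated, that theorem is false, even for rank-one data and a same-class label matrix. We prove both of its inequalities, with the original constants, confidence and number of projections, under one added bound on the stable rank of the residual. We also show that this bound is necessary up to an absolute constant. The proof uses no subspace embedding and no matrix concentration inequality. It consists of the exact distribution of one vector, one application of Markov's inequality and a union bound.
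\end{abstract}

\section{Introduction}

A bilinear similarity between images can be fitted by regressing an $n\times n$ target matrix on the features of $n$ images. For large $n$ the target is too big to keep in memory. Qian et al.~\cite{Qian15} therefore compress the problem to size $m\times m$ with two Gaussian matrices. Their Theorem~1 asserts that, for data of rank $r$, about $r\log r$ projections make the change in the solution small relative to the spectral norm of the residual.

Two obstacles stand in the way of a simple proof. First, the assertion needs a repair. Compressing both sides creates an error term that grows with the Frobenius norm of the residual, and this term is missing from the bound. Second, the usual analysis of compressed regression estimates the norms of several random matrices separately, and each estimate needs its own argument.

In this paper, we test the error against a fixed pair of directions. The random pseudoinverse on each side then reduces to a Gaussian vector divided by an independent scalar. Our results are the following.
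\begin{itemize}
\item We give a counterexample to both inequalities of the original theorem (Proposition~\ref{prop:false}). Hence the unrestricted statement cannot be proved.
\item We give a short, self-contained proof of an error bound that holds for every residual (Theorem~\ref{thm:main}). It implies the original inequalities when the stable rank of the residual is at most a constant times $\e m^2/(r+\log(1/\delta))$, where $\e$ is the accuracy parameter and $\delta$ is the failure probability.
\item We show that this threshold is right up to an absolute constant. For orthonormal data, the original guarantee fails for \emph{every} residual whose stable rank exceeds a constant multiple of it (Theorem~\ref{thm:sharp}).
\end{itemize}

\section{Related Work}

\subsection{Regression with One-sided Compression}

The analysis in~\cite{Qian15} follows Drineas, Mahoney and Muthukrishnan~\cite{DMM06}. It starts from a matrix concentration inequality, derives three lemmas on ranks and pseudoinverses, and expands the error. The closest spectral-norm result we know is the stable-rank matrix multiplication theorem of Cohen, Nelson and Woodruff~\cite{CNW16}, from which we take the mixed norm $\max\{\|\cdot\|_2,\|\cdot\|_F/\sqrt{k}\}$. Applied to each side in turn, together with a subspace embedding, their theorem gives a bound of the same order as (\ref{eqn:main}) below, with unspecified constants. That route covers many non-Gaussian matrices, but it rests on matrix moment bounds and a block decomposition of the spectrum. Our argument needs neither.

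For Gaussian compression, Ahfock, Astle and Richardson~\cite{AAR21} showed that the least-squares solution has a Student distribution. Lemma~\ref{lem:law} is a transposed form of this fact, and we prove it directly. Splitting a Gaussian matrix into independent parts along a subspace and its complement is a standard device~\cite{HMT11}. Errors in a fixed direction were studied by Price, Song and Woodruff~\cite{PSW17}. For exact mean-square errors, see Epperly and Webber~\cite{EW26}. Our treatment of a ratio of Gaussian quadratic forms follows Dasgupta and Gupta~\cite{DG03}, and the net argument is textbook material~\cite{Ver18}.

\subsection{Regression with Two-sided Compression}

Ye et al.~\cite{YWZZ19} bound the Frobenius objective value of the two-sided estimator. Tropp et al.~\cite{TYUC19} use the same estimator for the core matrix of a low-rank approximation. They decompose its error and compute the expected squared Frobenius norm, and the term missing from~\cite{Qian15} is already visible in that calculation. Our concern is the spectral norm with high probability. We are not aware of an earlier correction of the theorem in~\cite{Qian15}.

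\section{Our Approach}

\subsection{Compressed Regression}

Let $A,B\in\R^{n\times d}$ have rank $r\ge1$, and let $Y\in\R^{n\times n}$. Let $S_1,S_2\in\R^{n\times m}$ be independent, with independent $N(0,1/m)$ entries. The full and compressed problems are
\[
\min_M\|AMB^\top-Y\|_F^2,\qquad \min_M\|S_1^\top(AMB^\top-Y)S_2\|_F^2 .
\]
As in~\cite{Qian15}, we take their minimum-norm solutions
\[
M=A^\dagger Y(B^\top)^\dagger,\qquad \hat M=(S_1^\top A)^\dagger S_1^\top YS_2(B^\top S_2)^\dagger .
\]
The residual is $\res=Y-AMB^\top$. Its stable rank is $\sr(\res)=\|\res\|_F^2/\|\res\|_2^2$, with $\sr(0)=0$. We write $\sigma_{\min}^A$ and $\sigma_{\max}^A$ for the extreme nonzero singular values of $A$, and likewise for $B$. Logarithms are natural. For $0<\e<1$, put
\[
f(\e)=\frac{\e^2(1+\e)}{1-\e}+\frac{2\e(1+\e)^{3/2}}{\sqrt{1-\e}}+2\sqrt{2\e}\,(1+\e)^{3/2}.
\]
Theorem~1 of~\cite{Qian15} claims that if
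\begin{equation}\label{eqn:size}
m\ge \frac{4(r+1)\log(48r/\delta)}{\e^2},
\end{equation}
then with probability at least $1-\delta$,
\begin{equation}\label{eqn:abs}
\|M-\hat M\|_2\le \frac{f(\e)\,\|\res\|_2}{\sigma_{\min}^A\sigma_{\min}^B},
\end{equation}
and, whenever $\|\res\|_2\le\gamma\|AMB^\top\|_2$ with $\gamma\in(0,1)$,
\begin{equation}\label{eqn:rel}
\|M-\hat M\|_2\le \gamma f(\e)\,\frac{\sigma_{\max}^A\sigma_{\max}^B}{\sigma_{\min}^A\sigma_{\min}^B}\,\|M\|_2 .
\end{equation}
The factor $4$ in (\ref{eqn:size}) is written there as $1/c$, where only $c\ge1/4$ is guaranteed.

\subsection{Large-scale Challenge}

The claim fails for large $n$, whatever the value of $c$.

\begin{prop}\label{prop:false}
Let $n\ge3$, $u=(\mathbf e_1+\mathbf e_2)/\sqrt2\in\R^n$, $A=B=u$ and
\[
Y=2uu^\top+\operatorname{diag}(0,0,1,\dots,1).
\]
Then $\gamma=1/2$ is admissible, and the right-hand sides of (\ref{eqn:abs}) and (\ref{eqn:rel}) both equal $f(\e)$. For every fixed $m\ge1$ and $\e\in(0,1)$,
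\[
\Pr\{\|M-\hat M\|_2\le f(\e)\}\longrightarrow0\qquad(n\to\infty).
\]
The same is true if one takes $S_1=S_2$.
\end{prop}

This $Y$ is a target of the kind used in~\cite{Qian15}. It is the same-class indicator matrix when the first two images share a class and every other image has a class of its own.

The error in the original proof is the inequality $\|U_A^\top SS^\top\|_2\le1+\e$, where $U_A$ is an orthonormal basis for the range of $A$. For $U_A=u$, the part of $SS^\top u$ orthogonal to $u$ has norm distributed as $\chi_m\chi_{n-1}/m$, with independent factors. This is of order $\sqrt{n/m}$.

\subsection{The Corrected Guarantee}

Fix $\delta\in(0,1)$. Throughout the rest of the paper,
\[
k=\log(3\cdot81^r/\delta),\qquad \eta=3\sqrt{k/m},\qquad \rho(C)=\max\{\|C\|_2,\ \|C\|_F/\sqrt k\}.
\]
Note that $4r\le k\le 6r+\log(1/\delta)$.

\begin{thm}\label{thm:main}
If $m\ge4k$, then with probability at least $1-\delta$,
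\begin{equation}\label{eqn:main}
\|M-\hat M\|_2\le\frac{4\eta\|\res\|_2+2\eta^2\rho(\res)}{\sigma_{\min}^A\sigma_{\min}^B}.
\end{equation}
In particular, for $0<\e<1$ and $m$ as in (\ref{eqn:size}), the conclusions (\ref{eqn:abs}) and (\ref{eqn:rel}) hold with probability at least $1-\delta$, provided
\begin{equation}\label{eqn:stable}
\sr(\res)\le\frac{\e m^2}{162\,k}.
\end{equation}
\end{thm}

\paragraph{Remark 1} Under (\ref{eqn:size}), the proof shows that $k\le\e^2m/4$, so (\ref{eqn:stable}) follows from $\sr(\res)\le m/(41\e)$. For a same-class indicator matrix with $L$ classes, $\sr(\res)\le\operatorname{rank}(\res)\le L+r$. The original guarantee is therefore valid for such a target when $L+r\le m/(41\e)$.

\paragraph{Remark 2} Two versions of the original claim hold without (\ref{eqn:stable}). Inequality (\ref{eqn:abs}) holds with $\|\res\|_F$ in place of $\|\res\|_2$. Also, (\ref{eqn:abs}) and (\ref{eqn:rel}) hold unchanged if only one side is compressed, as in each step of Algorithm~3 of~\cite{Qian15}. We check both after the proof of Theorem~\ref{thm:main}.

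\medskip
With two-sided compression and the spectral norm, only the constant in (\ref{eqn:stable}) can be improved.

\begin{thm}\label{thm:sharp}
Let $A$ and $B$ have orthonormal columns, let $0<\e\le1/2$ and $0<\delta\le1/4$, and assume (\ref{eqn:size}). Then (\ref{eqn:abs}) fails with probability greater than $\delta$, provided
\[
\sr(\res)\ge10^6\,\frac{\e m^2}{k}.
\]
\end{thm}

\section{Theoretical Analysis}

Write $A=UA_0$ and $B=VB_0$, where $U,V\in\R^{n\times r}$ have orthonormal columns and $A_0,B_0$ have full row rank. Set $\Pi_U=I-UU^\top$, $\Pi_V=I-VV^\top$ and
\[
P=(S_1^\top U)^\dagger S_1^\top,\qquad Q=(S_2^\top V)^\dagger S_2^\top,\qquad E=P\res Q^\top .
\]
In all our statements $m\ge r$, so $S_1^\top U$ has full column rank almost surely. Thus $PU=I$ and $(S_1^\top A)^\dagger S_1^\top=A_0^\dagger P$, and similarly for $B$. Since $Y=U(U^\top YV)V^\top+\res$, we obtain
\begin{equation}\label{eqn:error}
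\hat M-M=A_0^\dagger E(B_0^\dagger)^\top,\qquad U^\top\res V=0 .
\end{equation}
In particular, $\|M-\hat M\|_2\le\|E\|_2/(\sigma_{\min}^A\sigma_{\min}^B)$.

\subsection{Proof of Theorem~\ref{thm:main}}

Fix unit vectors $x,y\in\R^r$, and define
\[
\xi=P^\top x-Ux,\qquad \zeta=Q^\top y-Vy .
\]
These vectors are independent. We prove two lemmas for $\xi$, which hold for $\zeta$ by symmetry.

\begin{lem}\label{lem:law}
The vector $\xi$ is distributed as $\Pi_Ug/a$, where $g\sim N(0,I_n)$ and $a\sim\chi_\nu$ are independent and $\nu=m-r+1$.
\end{lem}

\begin{proof}
Rescaling $S_1$ does not change $P$, so take its entries to be standard normal. After rotating the basis $U$, we may assume $x=\mathbf e_1$. The matrix $G=S_1^\top U$ is standard Gaussian and is independent of $\Pi_US_1$. Let $v$ be the component of its first column orthogonal to its other $r-1$ columns, so that $a=\|v\|_2\sim\chi_\nu$. The vector $v/a^2$ lies in the range of $G$ and satisfies $G^\top v/a^2=\mathbf e_1$. Hence it equals $(G^\dagger)^\top\mathbf e_1$, and
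\[
P^\top \mathbf e_1=S_1v/a^2=(UG^\top+\Pi_US_1)v/a^2=U\mathbf e_1+\Pi_US_1(v/a)/a .
\]
Given $G$, the vector $v/a$ is a fixed unit vector, so $\Pi_US_1(v/a)$ is distributed as $\Pi_Ug$.
\end{proof}

\begin{lem}\label{lem:tail}
If $m\ge4k$, then every fixed matrix $C$ with $n$ columns satisfies
\[
\Pr\{\|C\xi\|_2>\eta\,\rho(C)\}\le e^{-k}.
\]
\end{lem}

\begin{proof}
We may assume $\rho(C)=1$. The singular values $s_i$ of $C\Pi_U$ then satisfy $s_i\le1$ and $\sum_is_i^2\le k$. A standard normal $N$ has $\Ex e^{tN^2}=(1-2t)^{-1/2}$ for $t<1/2$. By Lemma~\ref{lem:law} and Markov's inequality, the probability is at most
\[
\Ex\exp\Big(\frac{\|C\Pi_Ug\|_2^2-\eta^2a^2}{4}\Big)=(1+\eta^2/2)^{-\nu/2}\prod_i(1-s_i^2/2)^{-1/2}.
\]
Bernoulli's inequality, $1+\theta t\ge(1+t)^\theta$ for $0\le\theta\le1$ and $t>-1$, gives
\[
1-s_i^2/2\ge2^{-s_i^2},\qquad 1+\eta^2/2\ge(17/8)^{4k/m}\ge e^{3k/m}.
\]
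Since $m\ge4k\ge16r$, we have $\nu\ge15m/16$. The probability is therefore at most $e^{-45k/32}\,2^{k/2}\le e^{-k}$.
\end{proof}

We now bound $E$. Put $w=\res(Vy+\zeta)$. Because $U^\top\res V=0$,
\[
x^\top Ey=(Ux+\xi)^\top w=x^\top U^\top\res\zeta+w^\top\xi .
\]
For a row vector, $\rho$ is the Euclidean norm. Apply Lemma~\ref{lem:tail} three times, the last time conditionally on $\zeta$. Outside an event of probability at most $3e^{-k}$,
\[
|x^\top U^\top\res\zeta|\le\eta\|\res\|_2,\qquad \|\res\zeta\|_2\le\eta\rho(\res),\qquad |w^\top\xi|\le\eta\|w\|_2 .
\]
As $\|w\|_2\le\|\res\|_2+\|\res\zeta\|_2$, these inequalities give
\begin{equation}\label{eqn:pair}
|x^\top Ey|\le2\eta\|\res\|_2+\eta^2\rho(\res).
\end{equation}

Let $\mathcal N$ be a maximal $1/4$-separated subset of the unit sphere in $\R^r$. The open balls of radius $1/8$ around its points are disjoint and lie in a ball of radius $9/8$, so $|\mathcal N|\le9^r$. Every unit vector is within $1/4$ of $\mathcal N$, so
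\[
\|E\|_2\le\max_{x,y\in\mathcal N}|x^\top Ey|+\tfrac12\|E\|_2 .
\]
With probability at least $1-3\cdot81^re^{-k}=1-\delta$, inequality (\ref{eqn:pair}) holds for all $x,y\in\mathcal N$. This proves (\ref{eqn:main}).

It remains to compare constants. We have $3\cdot81^r\le(48r)^{r+1}$, directly for $r=1$ and because $48r\ge81$ for $r\ge2$. Hence (\ref{eqn:size}) gives $k\le\e^2m/4$, so $m\ge4k$ and $\eta\le3\e/2$. Condition (\ref{eqn:stable}) says exactly that $2\eta^2\|\res\|_F/\sqrt k\le\sqrt{2\e}\,\|\res\|_2$. The numerator in (\ref{eqn:main}) is thus at most $(6\e+5\e^2+\sqrt{2\e})\|\res\|_2$. On the other hand, $1/(1-\e)\ge1+\e$ and $1+2\e\ge2\sqrt{2\e}$ give
\[
f(\e)\ge\e^2+2\e(1+\e)^2+\sqrt{2\e}\,(2+2\e)\ge6\e+5\e^2+\sqrt{2\e}.
\]
This proves (\ref{eqn:abs}). Inequality (\ref{eqn:rel}) follows from $\|AMB^\top\|_2\le\sigma_{\max}^A\sigma_{\max}^B\|M\|_2$. \qed

\medskip
For Remark~2, note that under (\ref{eqn:size}) the numerator in (\ref{eqn:main}) is always at most $(6\e+5\e^2)\|\res\|_F\le f(\e)\|\res\|_F$. If instead $S_2$ is replaced by $I_n$, then $\zeta=0$, and the same proof gives $\|E\|_2\le2\eta\|\res\|_2\le3\e\|\res\|_2$. The proof also allows $A$ and $B$ to have different ranks at most $r$, since a smaller rank increases $\nu$ and shrinks the net.

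\subsection{Proof of Proposition~\ref{prop:false}}

\begin{proof}
Here $r=1$, $M=2$ and $\res=\operatorname{diag}(0,0,1,\dots,1)$. Thus $\|\res\|_2=1=\frac12\|AMB^\top\|_2$, and both right-hand sides equal $f(\e)$. By (\ref{eqn:error}) and Lemma~\ref{lem:law}, $\hat M-M$ is distributed as
\[
\frac1{ab}\sum_{i=3}^ng_ih_i,
\]
where $g,h\sim N(0,I_n)$ and $a,b\sim\chi_m$ are independent. Conditioning on $h$ shows that its absolute value is distributed as $\chi_{n-2}\,|N|/(ab)$, with independent factors. The factor $|N|/(ab)$ is almost surely positive, and its law does not depend on $n$. Hence $|\hat M-M|\to\infty$ in probability. If $S_1=S_2$, then $\hat M-M$ is distributed as $\chi_{n-2}^2/a^2$, which also tends to infinity in probability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
Take $U=A$ and $V=B$, so that $\hat M-M=E$. Fix a unit vector $y$, and put $w=\res Q^\top y$ and $\res_0=\Pi_U\res\Pi_V$. Let $z\sim N(0,I_r)$, $h\sim N(0,I_n)$ and $a,b\sim\chi_\nu$ be independent of one another and of $S_1,S_2$.

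Condition on $w$. By Lemma~\ref{lem:law}, for every unit $x$ the variable $x^\top(Pw-U^\top w)$ has the law of $\|\Pi_Uw\|_2\,x^\top z/a$. A distribution is determined by its one-dimensional projections, so $Ey=Pw$ has the law of $U^\top w+\|\Pi_Uw\|_2\,z/a$. By Lemma~\ref{lem:law} again, $\Pi_Uw$ has the law of $\Pi_U\res Vy+\res_0h/b$.

Adding a fixed vector to a centered Gaussian vector makes its norm stochastically larger. Indeed, the coordinates in an eigenbasis of the covariance are independent, and among intervals of a given length the centered one has the largest Gaussian measure. We use this to remove the shift $U^\top w$, conditionally on $(w,a)$, and then the shift $\Pi_U\res Vy$, conditionally on $(z,a,b)$. For every $t$, the result is
\begin{equation}\label{eqn:dom}
\Pr\{\|E\|_2\ge t\}\ge\Pr\Big\{\frac{\|z\|_2\,\|\res_0h\|_2}{ab}\ge t\Big\}.
\end{equation}
We estimate the three independent factors in turn.

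First, $\Ex(ab)\le m$, so $ab\le4m$ with probability at least $3/4$.

Second, (\ref{eqn:size}) gives $\e m^2/k\ge k$, so $\sr(\res)\ge10^6k\ge\max\{4r,64\}$. The matrices $UU^\top\res$ and $\Pi_U\res VV^\top$ have rank at most $r$, and therefore
\[
\|\res_0\|_F^2\ge\|\res\|_F^2-2r\|\res\|_2^2\ge\tfrac12\|\res\|_F^2\ge32\|\res\|_2^2 .
\]
The variable $\|\res_0h\|_2^2$ has mean $\|\res_0\|_F^2$ and variance at most $2\|\res\|_2^2\|\res_0\|_F^2$. By Chebyshev's inequality, it is at least half its mean with probability at least $3/4$. In that case $\|\res_0h\|_2\ge\|\res\|_F/2$.

Third, Markov's inequality applied to $e^{-10\|z\|_2^2}$ gives
\[
\Pr\{\|z\|_2^2\ge r/20\}\ge1-(e/21)^{r/2}\ge\tfrac12\ge2\delta .
\]
For $\tau\ge0$, inserting $(\tau+s)^2/2\le\tau^2+s^2$ into the Gaussian tail integral gives $\Pr\{|z_1|\ge\tau\}\ge e^{-\tau^2}/\sqrt2$. Thus also
\[
\Pr\{\|z\|_2^2\ge\tfrac14\log(1/\delta)\}\ge\delta^{1/4}/\sqrt2\ge2\delta .
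\]
Since $k\le6r+\log(1/\delta)\le144\max\{r/20,\frac14\log(1/\delta)\}$, we have $\|z\|_2\ge\sqrt k/12$ with probability at least $2\delta$.

By (\ref{eqn:dom}), with probability at least $(3/4)^2\cdot2\delta>\delta$,
\[
\|E\|_2\ge\frac{\sqrt k\,\|\res\|_F}{96\,m}>10\sqrt\e\,\|\res\|_2 .
\]
Finally, $f(\e)/\sqrt\e$ is increasing and $\sqrt2\,f(1/2)<10$. Hence $f(\e)<10\sqrt\e$, and (\ref{eqn:abs}) fails on this event.
\end{proof}

\section{Conclusions}

The guarantee of~\cite{Qian15} does not hold for all residuals. It holds with its original constants when the stable rank of the residual is at most $\e m^2/(162k)$, and no larger order of growth is possible. The upper bound, the counterexample and the converse all come from the distribution in Lemma~\ref{lem:law}. That lemma uses the Gaussian assumption, so our results do not cover the column sampling variant also proposed in~\cite{Qian15}.

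\end{document}
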